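\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}

\title{Stable Approximation of Barron Functions Suffers the Curse of Dimensionality in Every $L^p$ with $p\neq2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Neural networks approximate Barron functions on $[0,1]^d$ at the dimension-free rate $n^{-1/2}$, whereas linear methods are limited to $n^{-1/d}$. Cohen, DeVore, Petrova and Wojtaszczyk showed that, in $L^2$, such nonlinear rates survive the requirement that the encoder and the decoder be Lipschitz. They left open what happens in other norms.

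We answer this question for Barron classes. For every $p\in[1,\infty]\setminus\{2\}$, the stable manifold widths in $L^p$ of the Barron class of order $s$ equal $n^{-s/d+o(1)}$, even if the Lipschitz constants may grow like $n^{o(1)}$. Thus no stable method, neural or otherwise, has a better exponent than piecewise polynomials on a uniform grid. Three further results concern Barron's original class in the uniform norm. 1) \emph{Necessary conditioning:} accuracy $\varepsilon$ with subexponentially many parameters requires a condition number of order $1/\varepsilon$, up to factors polynomial in $d$, or one exponential in $d$. 2) \emph{Sufficient conditioning:} a condition number of order $1/\varepsilon$, up to a factor $d\log(1/\varepsilon)$, is attained with polynomially many parameters. 3) \emph{Discontinuous methods:} a curse of dimensionality persists when stability is required only above the scale of the approximation error.
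\end{abstract}

\section{Introduction}

A basic task of learning theory is to explain when functions of $d$ variables can be represented by a number of parameters that is not exponential in $d$. A parametric method for a class $K$ of target functions consists of an \emph{encoder} $a$, which selects parameters, and a \emph{decoder} $M$, which turns them into a function:
\begin{equation}\label{eq:pair}
K\ni f\ \longmapsto\ a(f)\in\R^n\ \longmapsto\ M(a(f))\approx f.
\end{equation}
For a neural network, $a$ is the training or weight-selection procedure and $M$ is the realization map. For an autoencoder, $a(f)$ is the latent code.

The standard example in which networks escape the curse of dimensionality is due to Barron. Functions whose Fourier transform has a bounded first moment are approximated by $n$ neurons at the rate $n^{-1/2}$, both in $L^2$~\cite{Barron93} and uniformly~\cite{Barron92}. No fixed $n$-dimensional linear space does better than order $n^{-1/d}$ in these norms~\cite{Barron93}. The neurons are selected randomly or greedily, and the proofs do not control how the selection reacts to a perturbation of $f$.

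Cohen, DeVore, Petrova and Wojtaszczyk~\cite{CDPW} formalized numerical stability by requiring both maps in~\eqref{eq:pair} to be $\gamma$-Lipschitz for some norm on $\R^n$. The least worst-case error under this constraint is the \emph{stable manifold width} $\delta^*_{n,\gamma}(K)$. They proved that in Hilbert spaces it behaves like the entropy numbers of $K$, so that stability costs essentially nothing. They asked which comparisons hold in other Banach spaces, whether neural network approximation complies with stability, and how the widths of the classical model classes behave outside $L^2$; see also~\cite[Section~5]{DHP}. For neural networks the natural test case is Barron's class: \emph{can its dimension-free rate be attained stably in $L^p$ when $p\ne2$?}

\subsection{Main Contributions}

The answer is no, and we determine the exponent that replaces $1/2$. Let $\cB^s$ be the Barron class of order $s$ on $[0,1]^d$, so that $s=1$ is Barron's original class. Theorem~\ref{thm:main} and the Hilbert-space theorem of~\cite{CDPW} give, for every fixed $\gamma\ge2$,
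\begin{equation}\label{eq:dichotomy}
\delta^*_{n,\gamma}(\cB^1)_{p}=n^{-1/d+o(1)}\quad(p\ne2),
\qquad\qquad
\delta^*_{n,\gamma}(\cB^1)_{2}\le n^{-1/2+o(1)}.
\end{equation}
The exponent $1/d$ is attained by averaging $f$ over the cells of a uniform grid, which works equally well for all Lipschitz functions. Hence, for $p\neq2$, a stable method gains nothing in the exponent from knowing that its Lipschitz target is a Barron function. Any gain forces $\gamma$ to grow as a power of $n$. The lower bound holds for every encoder, every decoder and every norm on the parameters.

\paragraph{The Obstruction}
The derivative of $M\circ a$ has rank at most $n$ and norm at most $\gamma^2$. Averaging it produces a bounded Fourier multiplier that is close to $1$ on any prescribed small set of frequencies. In $L^2$ this is no constraint, since every bounded sequence is a multiplier. For $p\ne2$ we show, by analytic continuation, that a multiplier which is close to $1$ on the frequencies with few nonzero digits is also close to $1$, on average, on the frequencies with many nonzero digits. There are too many of the latter for the rank bound to allow this.

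\subsection{Secondary Contributions: The Uniform Norm}

We call $\gamma^2$ the \emph{condition number}. It bounds the product of the two Lipschitz constants, which is unaffected by rescaling the parameters.

\paragraph{The necessary condition number}
Theorem~\ref{thm:sup} gives a lower bound with explicit dependence on $n$, $\gamma$ and $d$. If $4n\gamma^2\le2^d$, then uniform accuracy $\varepsilon$ on $\cB^1$ requires $\gamma^2\gtrsim 1/(\varepsilon d^{3/2}\sqrt{\log 2d})$.

\paragraph{A matching construction}
Theorem~\ref{thm:upper} attains accuracy $\varepsilon$ with $\gamma^2\lesssim d\log(1/\varepsilon)/\varepsilon$ and with $n$ polynomial in $d/\varepsilon$. The power of $1/\varepsilon$ in the previous bound is therefore optimal.

\paragraph{Discontinuous methods}
Differentiation does not apply to encoders that round or quantize. Theorem~\ref{thm:coarse} covers them by a separate argument, which places an expanding graph of flags of subspaces inside the Barron class. The error of such a method decays no faster than $n^{-O(s\gamma^2/d)}$.

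\subsection{Related Research}

Widths with continuous encoders and decoders were introduced in~\cite{DHM}. The Lipschitz widths of~\cite{PW} constrain only the decoder, and for a suitable constant they are bounded by the entropy numbers. Entropy numbers and several widths of shallow network classes are computed in~\cite{SX}. It is also known that best approximation by networks is discontinuous~\cite{KKV} and that the realization map is not inverse stable~\cite{PRV}. These two results concern the usual parameterization of networks and do not rule out a stable method with the optimal rate.

\paragraph{The Gap: Entropy Cannot Detect the Curse}
To our knowledge, the previous lower bounds for stable approximation of Barron-type classes come from entropy numbers, through the Carl inequality of~\cite{CDPW}, or from Bernstein widths; see~\cite{SX}. Neither excludes the exponent $1/2$. Indeed, the entropy numbers of $\cB^1$ are at most $n^{-1/2+o(1)}$ in every $L^p$ (Lemma~\ref{lem:entropy}). The upper bounds of~\cite[Section~5]{CDPW} for general Banach spaces lose a power of $n$. Our results show that such a loss is unavoidable already for $\cB^1$.

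\paragraph{Related techniques}
Linearizing a Lipschitz map by averaging goes back to Lindenstrauss~\cite{Lin}. Using~\cite{GK}, the authors of~\cite[Theorem~2.4]{CDPW} linked stable widths qualitatively to the bounded approximation property. Quantitative obstructions to fixing a subspace by a bounded operator of low rank are due to Figiel, Johnson and Schechtman~\cite{FJS} at the endpoints of the $L^p$ scale, and to Bourgain~\cite{Bourgain} for $1<p<\infty$, $p\neq2$. Bourgain's work is the closest precursor of our main proof. He reduced the question to multipliers on the Cantor group and showed that the rank is not polynomially bounded. Steps~2 and~3 below follow this approach. To obtain the exact exponent, we need an obstruction that tolerates polynomially small errors and forces the rank to be nearly the size of a whole box in $\Z^d$, with $d$ fixed.

Matou\v{s}ek~\cite{Mat} found finite metric spaces that embed in no low-dimensional normed space, and Naor~\cite{Naor17,Naor18} derived this from a spectral gap. Theorem~\ref{thm:coarse} uses Naor's mechanism. The new ingredient is a suitable graph inside the Barron class.

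\subsection*{Organization of Paper}
Definitions are in Section~\ref{s:prelim} and the main theorem is in Section~\ref{s:main}. Section~\ref{s:sup} treats the uniform norm, and Section~\ref{s:app} draws consequences for networks. Section~\ref{s:concl} lists what remains open. Appendix~\ref{a:back} states the cited results that we use, and Appendix~\ref{a:proofs} contains all proofs.

\section{Preliminaries}\label{s:prelim}

\subsection{Notation}
We write $L^p=L^p([0,1]^d)$ for Lebesgue measure and $p'$ for the conjugate exponent. Put
\[
e_\xi(x)=e^{2\pi i\xi\cdot x},\qquad \langle F,G\rangle=\int_{[0,1]^d}FG,\qquad \widehat F(\xi)=\langle F,e_{-\xi}\rangle .
\]
The pairing is bilinear. Throughout, $n\ge1$, $\gamma\ge1$ and $D=\gamma^2$. Unless stated otherwise, $c$ and $C$ are positive absolute constants that may change between lines.

\begin{definition}[Barron classes]
For $s>0$, the class $\cB^s$ consists of the real functions $f=\int_{\R^d}e_\xi\,d\mu(\xi)$ on $[0,1]^d$, where $\mu$ is a complex measure with $\int(1+|\xi|_1)^s\,d|\mu|(\xi)\le1$.
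\end{definition}

\begin{definition}[Stable manifold widths~\cite{CDPW}]
For a compact set $K$ in a Banach space $X$,
\[
\delta^*_{n,\gamma}(K)_X=\inf_{Y,a,M}\ \sup_{f\in K}\|f-M(a(f))\|_X,
\]
where $Y$ ranges over real normed spaces of dimension at most $n$, and $a:K\to Y$ and $M:Y\to X$ range over $\gamma$-Lipschitz maps. For $X=L^p$ we use the subscript $p$.
\end{definition}

The encoder need only be defined on $K$. Our lower bounds therefore also apply to the variant in which it must be Lipschitz on all of $X$.

\section{Stable Approximation Rates}\label{s:main}

\begin{theorem}[Stable Widths of Barron Classes]\label{thm:main}
Let $d\ge1$, $s>0$ and $p\in[1,\infty]\setminus\{2\}$.
\begin{enumerate}
\item[(i)] For every $\alpha>s/d$ there are $\kappa>0$ and $n_0$, depending on $d,s,p,\alpha$, such that
\[
\delta^*_{n,\gamma}(\cB^s)_p\ge n^{-\alpha}\qquad\text{for all }n\ge n_0\text{ and }1\le\gamma\le n^{\kappa}.
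\]
\item[(ii)] There are $\gamma_0$ and $C_0$, depending on $d$ and $s$, such that $\delta^*_{n,\gamma_0}(\cB^s)_p\le C_0n^{-s/d}$ for all $n$. This is attained by linear maps, and $\gamma_0=1$ if $s\le1$.
\end{enumerate}
Consequently, $\delta^*_{n,\gamma_n}(\cB^s)_p=n^{-s/d+o(1)}$ whenever $\gamma_0\le\gamma_n\le n^{o(1)}$.
\end{theorem}

\subsection{Discussion and Implications}
The value $p=2$ is a true exception. Lemmata~\ref{lem:hilbert} and~\ref{lem:entropy} give
\[
\delta^*_{n,2}(\cB^1)_2\le Cd\,\log(2n)/\sqrt n,
\]
which is the second half of~\eqref{eq:dichotomy}. For $d\ge3$, the optimal stable exponent is thus discontinuous at $p=2$.

The same entropy bound holds in every $L^p$. A Barron function can therefore be described to accuracy $\varepsilon$ by $\varepsilon^{-2+o(1)}$ \emph{bits}, while a stable description in $L^p$, $p\ne2$, takes $\varepsilon^{-d+o(1)}$ \emph{real numbers}.

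\section{Optimality Guarantees in the Uniform Norm}\label{s:sup}

\subsection{The Condition Number Needed to Escape the Curse}

In $L^\infty$, the factor $n^{o(1)}$ in Theorem~\ref{thm:main} can be replaced by a logarithm, and every dependence can be made explicit.

\begin{theorem}[Necessary Conditioning]\label{thm:sup}
Let $s>0$ and $Q=\lceil(4n\gamma^2)^{1/d}\rceil$. Then
\[
\delta^*_{n,\gamma}(\cB^s)_\infty\ge\frac{c}{\gamma^2\,(dQ)^s\sqrt{d\log(2dQ)}}.
\]
In particular, if $4n\gamma^2\le2^d$ and $\delta^*_{n,\gamma}(\cB^1)_\infty\le\varepsilon$, then $\gamma^2\ge c/(\varepsilon d^{3/2}\sqrt{\log2d})$.
\end{theorem}

\begin{theorem}[Sufficient Conditioning]\label{thm:upper}
For every $d\ge1$ and $0<\varepsilon<1/2$ there are
\[
n\le C\Big(\frac{d\log(d/\varepsilon)}{\varepsilon}\Big)^4
\qquad\text{and}\qquad
\gamma^2\le\frac{Cd\log(1/\varepsilon)}{\varepsilon}
\]
such that $\delta^*_{n,\gamma}(\cB^1)_\infty\le\varepsilon$.
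\end{theorem}

If $d$ is large and $\varepsilon\ge2^{-d/6}$, these values satisfy $4n\gamma^2\le2^d$. In that range the two theorems determine the best condition number up to a factor polynomial in $d$.

\subsection{Stability Above the Scale of the Error}

One may object that perturbations smaller than the approximation error are of no interest. The next result ignores them, and it allows both maps to be discontinuous.

\begin{theorem}[Coarsely Stable Methods]\label{thm:coarse}
Let $h=\lceil32\gamma^2\rceil$ and suppose that $r=\lfloor d/(h+1)\rfloor\ge1$. Let $Y$ be a normed space of dimension at most $n$. Suppose that $a:\cB^s\to Y$ and $M:Y\to L^\infty$ satisfy, for all $f,g\in\cB^s$ and $y,y'\in Y$,
\begin{gather*}
\|a(f)-a(g)\|_Y\le\gamma(\|f-g\|_\infty+\varepsilon),\qquad
\|M(y)-M(y')\|_\infty\le\gamma\|y-y'\|_Y+\varepsilon,\\
\|f-M(a(f))\|_\infty\le\varepsilon.
\end{gather*}
Then
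\[
\varepsilon\ge\frac{(64hn)^{-s/r}}{44\gamma^2(2d)^s}.
\]
\end{theorem}

\section{Applications}\label{s:app}

\subsection{Shallow ReLU Networks of Bounded Weight Norm}
Let $\mathcal N$ be the uniform closure on $[0,1]^d$ of the networks $\sum_jc_j(w_j\cdot x+b_j)_+$ of any width with $\sum_j|c_j|\le1$, $|w_j|_1\le1$ and $|b_j|\le1$.

\begin{cor}\label{cor:relu}
For fixed $\gamma\ge1$ and $p\ne2$, we have $n^{-2/d-o(1)}\le\delta^*_{n,\gamma}(\mathcal N)_p\le2n^{-1/d}$.
\end{cor}

\subsection{Weight Selection for Arbitrary Architectures}
The realization map of a network is usually Lipschitz only on bounded sets of weights. This is enough for our lower bound, whatever the depth and the activation function.

\begin{cor}\label{cor:weights}
Let $p\ne2$ and $\alpha>1/d$. There is $\kappa>0$ such that the following holds for all large $n$. Let $\Theta$ be a closed ball for any norm on $\R^n$, and let $a:\cB^1\to\Theta$ and $\mathcal R:\Theta\to L^p$ be Lipschitz maps with $\|f-\mathcal R(a(f))\|_p\le n^{-\alpha}$ on $\cB^1$. Then $\operatorname{Lip}(a)\operatorname{Lip}(\mathcal R)\ge n^\kappa$.
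\end{cor}

\section{Conclusion}\label{s:concl}
We determined the exponent of the stable manifold widths of every Barron class in every $L^p$ with $p\ne2$, and it is the exponent of linear approximation on a grid (Theorem~\ref{thm:main}). In the uniform norm we also determined how ill-conditioned a method must be to avoid the curse (Theorems~\ref{thm:sup} and~\ref{thm:upper}). We have not determined the subpolynomial factor in Theorem~\ref{thm:main} or the exact exponent in Corollary~\ref{cor:relu}. We also do not know whether Theorem~\ref{thm:coarse} has an analogue for finite $p$.

\appendix
\section{Additional Technical Background}\label{a:back}

Besides textbook facts (the theorems of Rademacher, Auerbach and John, and the inequalities of Bernstein and Hoeffding), we use the following two results.

\begin{lem}[{Hilbert spaces; \cite[Section~4]{CDPW}}]\label{lem:hilbert}
If a compact subset $K$ of a Hilbert space $H$ is covered by $2^m$ balls of radius $\delta$, where $m\ge1$, then $\delta^*_{26m,2}(K)_H\le3\delta$.
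\end{lem}

\begin{lem}[Two-constants theorem]\label{lem:two}
Let $U\subset\mathbb C$ be open and connected, let $\Delta\subset U$ be a closed disc of positive radius, and let $z_1\in U$. There is $\theta\in(0,1)$ such that every bounded holomorphic function $g$ on $U$ satisfies
$|g(z_1)|\le(\sup_\Delta|g|)^\theta(\sup_U|g|)^{1-\theta}$.
\end{lem}
This classical estimate follows by applying Hadamard's three-circles theorem along a finite chain of discs.

\section{Proofs}\label{a:proofs}

For a finite symmetric set $\Lambda\subset\Z^d$, let $\cT_\Lambda$ be the space of real trigonometric polynomials with spectrum in $\Lambda$, and let
\[
W_\Lambda=\Big\{f\in\cT_\Lambda:\ \sum_\xi|\widehat f(\xi)|\le1\Big\}.
\]
If $1+|\xi|_1\le H$ on $\Lambda$, then $H^{-s}W_\Lambda\subset\cB^s$. Conjugating $a$ and $M$ by a dilation preserves their Lipschitz constants, so
\begin{equation}\label{eq:scale}
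\delta^*_{n,\gamma}(\cB^s)_p\ge H^{-s}\,\delta^*_{n,\gamma}(W_\Lambda)_p .
\end{equation}

\subsection{Step 1: From a Stable Method to a Fourier Multiplier}

\begin{lem}[Averaged derivative]\label{lem:mult}
Let $1\le p\le\infty$ and $\varepsilon>\delta^*_{n,\gamma}(W_\Lambda)_p$. Let $\omega$ be a symmetric probability vector on $\Lambda$ with support $S$. There is a function $t:\Lambda\to\mathbb C$ with the following properties.
\begin{enumerate}
\item[(a)] $\big|\sum_{\xi\in\Lambda} t(\xi)\widehat F(\xi)\widehat G(-\xi)\big|\le2D\|F\|_p\|G\|_{p'}$ for all complex trigonometric polynomials $F,G$ such that $F$ has spectrum in $\Lambda$. In particular, $|t|\le2D$.
\item[(b)] $\big|\sum_{\xi\in\Lambda} t(\xi)\widehat\psi(\xi)\big|\le nD\|\psi\|_1$ for all $\psi\in\cT_\Lambda$.
\item[(c)] $|t(\xi)-1|\le13\varepsilon/\omega(\xi)$ for all $\xi\in S$.
\item[(d)] If $p\ge2$, then $\big|\sum_{\xi\in S}\omega(\xi)t(\xi)-1\big|\le9\varepsilon\sqrt{|S|}$.
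\end{enumerate}
\end{lem}

\begin{proof}
Choose $Y,a,M$ with worst-case error less than $\varepsilon$. Convolve $M$ with a smooth probability density on $Y$ of sufficiently small support. This makes $M$ continuously differentiable, keeps it $\gamma$-Lipschitz, and keeps the error below $\varepsilon$. Put $\Phi=M\circ a$.

The set $W_\Lambda$ is a convex body in $\cT_\Lambda$. By Rademacher's theorem, $a$ is differentiable at almost every $f\in W_\Lambda$. At such a point, $T_f=\Phi'(f)$ is an operator from $(\cT_\Lambda,\|\cdot\|_p)$ to $L^p$ of rank at most $n$ and norm at most $D$. Its complex-linear extension has norm at most $2D$. Set
\[
t_f(\xi)=\langle T_fe_\xi,e_{-\xi}\rangle .
\]
Property (a) holds for $t_f$ by H\"older's inequality and the identity
\[
\sum_\xi t_f(\xi)\widehat F(\xi)\widehat G(-\xi)=\int_{[0,1]^d}\big\langle T_f[F(\cdot+y)],G(\cdot+y)\big\rangle\,dy .
\]
For (b), an Auerbach basis of the range gives $T_f=\sum_j\ell_j(\cdot)\,y_j$ with at most $n$ terms, $\|y_j\|_p=1$ and $\|\ell_j\|\le D$. With periodic convolution,
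\[
\sum_\xi t_f(\xi)\widehat\psi(\xi)=\sum_j\sum_\xi\ell_j(e_\xi)\,\widehat{y_j}(\xi)\widehat\psi(\xi)=\sum_j\ell_j(\psi*y_j).
\]
Here $\psi*y_j\in\cT_\Lambda$ and $\|\psi*y_j\|_p\le\|\psi\|_1$, so (b) holds for $t_f$.

We now average over $f$. Let $(b_\xi)_{\xi\in\Lambda}$ be the real Fourier basis: $b_0=1$ if $0\in\Lambda$, and each pair $\pm\xi\neq0$ contributes $\cos2\pi\xi\cdot x$ and $\sin2\pi\xi\cdot x$. All these functions lie in $W_\Lambda$. Let $f_0$ be uniform on $W_\Lambda$, and let $(U_\xi)_{\xi\in S}$ have density $\cos^2(\pi u/2)$ on $[-1,1]$, all independent. Define
\[
f=\tfrac12f_0+\tfrac12\sum_{\xi\in S}\omega(\xi)U_\xi b_\xi\in W_\Lambda,\qquad t=\E\,t_f .
\]
The law of $f$ is absolutely continuous, so $t$ is well defined, and it inherits (a) and (b).

Put $Z_\xi=\pi\tan(\pi U_\xi/2)$. Then $\E Z_\xi^2=\pi^2$, and integration by parts gives $\E g'(U_\xi)=\E[Z_\xi g(U_\xi)]$ for Lipschitz $g$. Applying this conditionally on the other variables gives, for every bounded function $y$,
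\begin{equation}\label{eq:ibp}
\omega(\xi)\,\E\langle T_fb_\xi-b_\xi,y\rangle=2\,\E\big[Z_\xi\langle\Phi(f)-f,y\rangle\big].
\end{equation}
For $y=e_{\pm\xi}$, the right-hand side has modulus at most $2\pi\varepsilon$. Adding the cosine and sine parts of $e_\xi$ proves (c), since $4\pi<13$.

For (d), let $c_\xi(g)=\langle g,b_\xi\rangle/\|b_\xi\|_2^2$. Then $t_f(\xi)+t_f(-\xi)=c_\xi(T_fb_\xi)+c_{-\xi}(T_fb_{-\xi})$. Since $\omega$ is symmetric, \eqref{eq:ibp} yields
\[
\sum_{\xi\in S}\omega(\xi)\,(t(\xi)-1)=2\,\E\sum_{\xi\in S}Z_\xi\,c_\xi(\Phi(f)-f).
\]
Bessel's inequality gives $\sum_\xi c_\xi(g)^2\le2\|g\|_2^2\le2\|g\|_p^2$. By Cauchy--Schwarz, the last display has modulus at most $2\sqrt2\,\pi\varepsilon\sqrt{|S|}\le9\varepsilon\sqrt{|S|}$.
\end{proof}

\subsection{Step 2: Test Functions in One Variable}

The hypothesis $p\ne2$ is used only in the next lemma. In the language of~\cite{Lumer}, it says that a coordinate projection on $\operatorname{span}\{1,\cos\}\subset L^p$ has non-real numerical range.

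\begin{lem}[A non-real splitting]\label{lem:range}
Let $p\in[1,\infty]\setminus\{2\}$. There is $w\in\mathbb C\setminus\R$ with the following property. For every $z\in\{0,1,w,\bar w\}$ and every $\tau>1$, there are complex trigonometric polynomials $f_z,g_z$ of one variable such that $f_z$ has degree at most $1$, $\|f_z\|_p\|g_z\|_{p'}<\tau$, and
\[
\widehat{f_z}(0)\,\widehat{g_z}(0)=1-z,\qquad \widehat{f_z}(\pm1)\,\widehat{g_z}(\mp1)=z/2 .
\]
\end{lem}

\begin{proof}
Write $\chi(x)=\cos2\pi x$. Call $z$ \emph{attained} if there are $f=\beta_0+\beta_1\chi$ with $\|f\|_p=1$, and a complex-linear functional $\ell$ of norm one on $\operatorname{span}\{1,\chi\}\subset L^p$, such that $\ell(f)=1$ and $z=\beta_1\ell(\chi)$. Then $\beta_0\ell(1)=1-z$. The choices $f=1$ and $f=\chi/\|\chi\|_p$ show that $0$ and $1$ are attained. The set of attained values is closed under conjugation.

Suppose that every attained value is real. Fix $b>0$ and consider the positive Lipschitz function $\nu(\phi)=\|1+be^{i\phi}\chi\|_p$. Let $\phi$ be a point of differentiability, and let $\ell$ be a norming functional for $1+be^{i\phi}\chi$. Then $\nu(\phi')\ge\operatorname{Re}\ell(1+be^{i\phi'}\chi)$ for all $\phi'$, with equality at $\phi$. Hence
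\[
\nu'(\phi)=\operatorname{Re}\big(ibe^{i\phi}\ell(\chi)\big)=0,
\]
because $be^{i\phi}\ell(\chi)/\nu(\phi)$ is attained. So $\nu$ is constant, and $\|1+b\chi\|_p=\|1+ib\chi\|_p$ for all $b>0$. For $p=\infty$ this reads $1+b=\sqrt{1+b^2}$, which is false. For $p<\infty$ and $b\to0$,
\[
\|1+b\chi\|_p^p=1+\tfrac{p(p-1)}4b^2+o(b^2),\qquad\|1+ib\chi\|_p^p=1+\tfrac p4b^2+o(b^2),
\]
which forces $p=2$. Therefore some non-real $w$ is attained.

Let $z$ be attained by $(f,\ell)$, and put $f_z=f$. Extend $\ell$ with norm one to $L^p$. Let $K_m$ be the Fej\'er kernel with $\widehat{K_m}(j)=(1-|j|/m)_+$. The trigonometric polynomial $g(y)=\ell(K_m(\cdot-y))$ satisfies $\int gu=\ell(K_m*u)$. Thus $\|g\|_{p'}\le1$, $\int g=\ell(1)$ and $\int g\chi=(1-1/m)\ell(\chi)$. Set
\[
g_z(y)=\tfrac12\big(g(y)+g(-y)\big)+\tfrac2m\,\ell(\chi)\,\chi(y).
\]
Then $\widehat{g_z}(0)=\ell(1)$, $\widehat{g_z}(\pm1)=\ell(\chi)$, and $\|g_z\|_{p'}\le1+2/m<\tau$ for large $m$.
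\end{proof}

\subsection{Step 3: From Few Nonzero Digits to Many}

\begin{proposition}[Incompressibility of the Fourier $\ell^1$ ball]\label{prop:core}
Let $p\in[1,\infty]\setminus\{2\}$ and $0<\eta<1/3$. There are $\theta\in(0,1)$ and an integer $q\ge2$, depending only on $p$ and $\eta$, with the following property. Let $d,R\ge1$ be integers and put $r=dR$. There is a finite symmetric set $\Lambda\subset\Z^d$, on which $1+|\xi|_1\le d\,q^{(1+\eta)R}$, such that
\[
n\le q^{(1-3\eta)r}\quad\text{and}\quad D\le\tfrac18\,2^{\theta r/2}
\qquad\Longrightarrow\qquad
\delta^*_{n,\gamma}(W_\Lambda)_p\ge q^{-2\eta r}.
\]
\end{proposition}

\begin{proof}
\emph{Choice of constants.}
Take $w$ from Lemma~\ref{lem:range}. Put $\mathcal Z=\{0,1,w,\bar w\}$, and let $U$ be the interior of its convex hull. Then $U\supset(0,1)$. Put $\rho=8^{-1/\eta}$ and fix a closed disc $\Delta\subset U\cap\{|z|\le\rho\}$ centred at $\rho/2$. Let $\theta$ be given by Lemma~\ref{lem:two} with $z_1=1-\rho$.

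Apply Lemma~\ref{lem:range} with $\tau=2^{\theta/2}$, and let $m\ge1$ bound the degrees of the four polynomials $g_z$. Choose an integer $A>m+1$ such that
\begin{equation}\label{eq:A}
\Big(\|f_z\|_p+\frac{\operatorname{Lip}(f_z)}A\Big)\Big(\|g_z\|_{p'}+\frac{\operatorname{Lip}(g_z)}A\Big)\le2^{\theta/2}\qquad(z\in\mathcal Z).
\end{equation}
Finally, choose $q$ with $q^\eta\ge\max\{208,\,A,\,3+\log q\}$, and put $N=Aq\le q^{1+\eta}$.

\smallskip\noindent\emph{Digits.}
Let $v_1,\dots,v_r$ list the vectors $N^j\mathbf e_l$ with $0\le j<R$ and $1\le l\le d$, where $\mathbf e_l$ are the coordinate vectors. Reduction modulo $N$ shows that
\begin{equation}\label{eq:unique}
\textstyle\sum_ik_iv_i=0\ \text{ with integers }|k_i|<N\quad\Longrightarrow\quad k_1=\dots=k_r=0.
\end{equation}
Let $\Lambda=\{\sum_iu_iv_i:u_i\in\Z,\ |u_i|\le q\}$. By~\eqref{eq:unique}, the \emph{digits} $u_i$ of $\xi\in\Lambda$ are unique. Also $1+|\xi|_1\le dN^R$ on $\Lambda$, as required.

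For a bounded $1$-periodic function $g$, let $g^*$ be the periodic step function that equals $\sup|g|$ on each interval $[j/N,(j+1)/N)$. The functions $x\mapsto g_i^*(v_i\cdot x)$ depend on distinct base-$N$ digits of the coordinates of $x$, so they are independent. Hence, for $1\le\sigma\le\infty$,
\begin{equation}\label{eq:digits}
\Big\|\prod_ig_i(v_i\cdot x)\Big\|_\sigma\le\prod_i\|g_i^*\|_\sigma .
\end{equation}

\smallskip\noindent\emph{The multiplier.}
Suppose that $n$ and $D$ satisfy the hypotheses but $\delta^*_{n,\gamma}(W_\Lambda)_p<\varepsilon:=q^{-2\eta r}$. Let $S$ be the set of $\xi\in\Lambda$ with at most $\eta r$ nonzero digits, so that $|S|\le2^r(2q)^{\eta r}\le4^rq^{\eta r}$. Take $t$ from Lemma~\ref{lem:mult}, with $\omega$ uniform on $S$. For $J\subset\{1,\dots,r\}$, let $t_J$ be the mean of $t$ over the $(2q)^{|J|}$ frequencies whose nonzero digits are exactly those in $J$. Then $|t_J|\le2D$, and (c) gives
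\begin{equation}\label{eq:low}
|t_J-1|\le13\cdot4^rq^{-\eta r}\le4^{-r}\qquad\text{if }|J|\le\eta r.
\end{equation}

Next, $t_J=\sum_\xi t(\xi)\widehat{\psi_J}(\xi)$, where
\[
\psi_J(x)=\prod_{i\in J}k(v_i\cdot x),\qquad k(y)=\frac1q\sum_{u=1}^q\cos2\pi uy .
\]
We have $|k(y)|\le\min\{1,1/(2q\operatorname{dist}(y,\Z))\}$. Over one period, this envelope has integral $(1+\log q)/q$ and total variation at most $2$. So $\|k^*\|_1\le(1+\log q)/q+2/N\le q^{-(1-\eta)}$. By (b) and~\eqref{eq:digits},
\begin{equation}\label{eq:high}
|t_J|\le nDq^{-(1-2\eta)r}\le Dq^{-\eta r}\le D4^{-r}\qquad\text{if }|J|\ge(1-\eta)r.
\end{equation}
We show that~\eqref{eq:low} and~\eqref{eq:high} are incompatible by studying the polynomial
\[
B(z)=\sum_Jt_J\,z^{|J|}(1-z)^{r-|J|}.
\]

\smallskip\noindent\emph{A bound on $U$.}
For $\zeta\in\mathcal Z^r$ and $u\in\{1,\dots,q\}^r$, put
\[
F(x)=\prod_if_{\zeta_i}(u_iv_i\cdot x),\qquad G(x)=\prod_ig_{\zeta_i}(u_iv_i\cdot x).
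\]
The spectrum of $F$ lies in $\Lambda$. For Lipschitz $g$ we have $(g(u_i\,\cdot))^*\le|g(u_i\,\cdot)|+\operatorname{Lip}(g)/A$. So \eqref{eq:A} and~\eqref{eq:digits} give $\|F\|_p\|G\|_{p'}\le2^{\theta r/2}$. Since $(m+1)q<N$, \eqref{eq:unique} shows that the relevant Fourier coefficients factor:
\[
\sum_\xi t(\xi)\widehat F(\xi)\widehat G(-\xi)
=\sum_{\sigma\in\{0,\pm1\}^r}t\Big(\sum_i\sigma_iu_iv_i\Big)\prod_{\sigma_i\ne0}\frac{\zeta_i}2\prod_{\sigma_i=0}(1-\zeta_i).
\]
Apply (a) and average over $u$. This gives
\[
\Big|\sum_Jt_J\prod_{i\in J}\zeta_i\prod_{i\notin J}(1-\zeta_i)\Big|\le2D\,2^{\theta r/2}.
\]
The sum is affine in each $\zeta_i$, so the bound extends to $\zeta\in U^r$. On the diagonal we obtain
\begin{equation}\label{eq:onU}
\sup_U|B-1|\le4D\,2^{\theta r/2}.
\end{equation}

\smallskip\noindent\emph{A bound on $\Delta$.}
Let $|z|\le\rho$, and write $B(z)-1=\sum_J(t_J-1)z^{|J|}(1-z)^{r-|J|}$. By~\eqref{eq:low}, the terms with $|J|\le\eta r$ contribute at most $4^{-r}(|z|+|1-z|)^r\le2^{-r}$. There are at most $2^r$ other terms, each of modulus at most $(2D+1)\rho^{\eta r}2^r=(2D+1)4^{-r}$. Thus $\sup_\Delta|B-1|\le4D\,2^{-r}$. Lemma~\ref{lem:two} and~\eqref{eq:onU} now give
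\begin{equation}\label{eq:near1}
|B(1-\rho)-1|\le4D\,2^{-\theta r/2}.
\end{equation}

\smallskip\noindent\emph{The contradiction.}
The number $B(1-\rho)$ is a convex combination of the $t_J$. The sets with $|J|<(1-\eta)r$ have total weight at most $2^r\rho^{\eta r}=4^{-r}$. With~\eqref{eq:high}, this gives $|B(1-\rho)|\le3D4^{-r}$. Combining this with~\eqref{eq:near1}, we obtain $1\le7D\,2^{-\theta r/2}\le7/8$.
\end{proof}

\subsection{Step 4: Completing the Argument}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i) Choose $\eta\in(0,1/3)$ so small that
\[
\frac{(1+\eta)s/d+2\eta}{1-3\eta}<\alpha .
\]
Take $\theta$ and $q$ from Proposition~\ref{prop:core}, and put $\kappa=\theta/(8\log_2q)$. Let $R$ be the least positive integer with $n\le q^{(1-3\eta)dR}$, and put $r=dR$. Then $n\le q^r\le q^dn^{1/(1-3\eta)}$. If $\gamma\le n^\kappa$, then $D\le q^{2\kappa r}=2^{\theta r/4}$, which is at most $\frac182^{\theta r/2}$ for large $n$. The proposition and~\eqref{eq:scale} give
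\[
\delta^*_{n,\gamma}(\cB^s)_p\ge d^{-s}\,(q^r)^{-(1+\eta)s/d-2\eta}\ge n^{-\alpha}
\]
for all large $n$.

(ii) Divide $[0,1]^d$ into $Q^d$ equal cubes. Let $Y\subset L^p$ consist of the functions that are polynomials of degree less than $\lceil s\rceil$ on each cube. Let $a$ be the $L^2$-orthogonal projection onto $Y$, and let $M$ be the inclusion. By scaling, the norm of $a$ on every $L^p$ is at most some $\gamma_0=\gamma_0(d,s)$. If $s\le1$, then $a$ is a conditional expectation and $\gamma_0=1$.

On each cube, $e_\xi$ is uniformly within
\[
\min\{1,(2\pi|\xi|_1/Q)^{\lceil s\rceil}\}\le(2\pi|\xi|_1/Q)^s
\]
of either zero or a Taylor polynomial of the allowed degree. Integrating over $\xi$ gives $\|f-a(f)\|_\infty\le(1+\gamma_0)(2\pi/Q)^s$ on $\cB^s$. Take the largest $Q$ with $\dim Y\le n$. For the finitely many $n$ where there is none, use the zero approximation.
\end{proof}

\subsection{Proofs for the Uniform Norm}

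For an integer $Q\ge2$, let $\Lambda_Q=\{-Q+1,\dots,Q-1\}^d$, so that $1+|\xi|_1\le dQ$ on $\Lambda_Q$. The normalized Fej\'er kernel
\[
\psi_Q(x)=\prod_{l=1}^d\Big(\frac{\sin\pi Qx_l}{Q\sin\pi x_l}\Big)^2\in\cT_{\Lambda_Q}
\]
has $\|\psi_Q\|_1=Q^{-d}$, and $\widehat{\psi_Q}$ is a symmetric probability vector. Its translates by the points of the grid $Q^{-1}\Z^d/\Z^d$ form a nonnegative partition of unity. It equals $1$ at the origin and vanishes at the other grid points.

\subsubsection{Necessary conditioning}
\begin{proof}[Proof of Theorem~\ref{thm:sup}]
Draw $\xi_1,\dots,\xi_k$ independently from $\widehat{\psi_Q}$, and put $\varphi(x)=\frac1k\sum_j\cos2\pi\xi_j\cdot x$. Then $\E\varphi=\psi_Q$. By Bernstein's inequality, the uniform norm of an element of $\cT_{\Lambda_Q}$ is at most twice its maximum modulus on the uniform grid with $L=7dQ$ points per axis. Hoeffding's inequality and a union bound over this grid give a realization with
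\[
\|\varphi-\psi_Q\|_\infty\le2\sqrt{2\log(4L^d)/k}\le\frac1{8D},\qquad\text{where }k=\lceil512D^2\log(4L^d)\rceil .
\]
Let $\varepsilon>\delta^*_{n,\gamma}(W_{\Lambda_Q})_\infty$. Apply Lemma~\ref{lem:mult} with $\omega=\widehat\varphi$, whose support has at most $2k$ elements. Letting $G$ in (a) run through Fej\'er kernels of integral one gives $|\sum_\xi t(\xi)\widehat F(\xi)|\le2D\|F\|_\infty$. Together with (d) and (b), this yields
\[
1-9\varepsilon\sqrt{2k}\le\Big|\sum_\xi t(\xi)\widehat\varphi(\xi)\Big|\le nDQ^{-d}+2D\|\varphi-\psi_Q\|_\infty\le\frac12 .
\]
Hence $\varepsilon\ge1/(18\sqrt{2k})\ge c/(D\sqrt{d\log(2dQ)})$, and~\eqref{eq:scale} with $H=dQ$ proves the first claim. The second claim is the case $s=1$, $Q=2$.
\end{proof}

\subsubsection{Sufficient conditioning}
The following lemma is Maurey's sampling argument~\cite{Pisier}. We include it to record the dependence on $d$.

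\begin{lem}[Discretization and entropy]\label{lem:entropy}
Let $0<\delta<1$ and $L_\delta=Cd\log(2/\delta)$. There are finite sets $\mathcal D\subset\cB^1$ and $X\subset[0,1]^d$ with $\log(2|\mathcal D||X|)\le L_\delta$ such that:
\begin{enumerate}
\item[(i)] every $f\in\cB^1$ is uniformly within $\delta$ of $\operatorname{conv}\mathcal D$;
\item[(ii)] $\|f-g\|_\infty\le\max_X|f-g|+\delta$ for all $f,g\in\cB^1$.
\end{enumerate}
Moreover, $\cB^1$ has a $3\delta$-net in $L^\infty$, contained in $\cB^1$, of size at most $\exp(CL_\delta^2/\delta^2)$.
\end{lem}

\begin{proof}
The class $\cB^1$ is convex. It contains the atoms $(1+|\xi|_1)^{-1}\cos(2\pi\xi\cdot x+\phi)$ and lies in their closed convex hull. Atoms with $|\xi|_1>1/\delta$ are within $\delta$ of $0$. The others depend $C$-Lipschitzly on $(\xi,\phi)$ in the $\ell^1$ norm, so they have a $\delta$-net of size $(C/\delta)^{2d+1}$. This gives (i). Functions in $\cB^1$ are $2\pi$-Lipschitz for the $\ell^\infty$ norm, so a grid of mesh at most $\delta/(4\pi)$ gives (ii). By Hoeffding's inequality and a union bound, each element of $\operatorname{conv}\mathcal D$ is within $\delta$, on $X$, of an average of $k=\lceil CL_\delta/\delta^2\rceil$ elements of $\mathcal D$. There are at most $|\mathcal D|^k$ such averages.
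\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We map $\cB^1$ into a Euclidean space through an entropy-regularized game, that is, a logit equilibrium~\cite{MP}. We then apply Lemma~\ref{lem:hilbert}.

Put $\delta=\varepsilon/11$, take $\mathcal D$ and $X$ from Lemma~\ref{lem:entropy}, and put $\tau=\delta/L_\delta$. Extend functions to $X_\pm=X\times\{\pm1\}$ by $f(x,\sigma)=\sigma f(x)$. For $\nu\in\R^{\mathcal D}$, write $A\nu=\sum_{g\in\mathcal D}\nu_g\,g$. For $f\in\cB^1$, let $(\nu_f,\mu_f)$ be the unique saddle point of
\[
\min_\nu\max_\mu\ \Big\{\mu\cdot(f-A\nu)+\tau\sum_g\nu_g\log\nu_g-\tau\sum_z\mu_z\log\mu_z\Big\},
\]
where $\nu$ and $\mu$ are probability vectors on $\mathcal D$ and $X_\pm$. The two entropy terms lie in $[-\tau\log|\mathcal D|,0]$ and $[0,\tau\log|X_\pm|]$. So (i) gives $\max_X|f-A\nu_f|\le\delta+\tau L_\delta=2\delta$, and (ii) gives $\|f-A\nu_f\|_\infty\le3\delta$.

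The saddle point has positive entries. Up to additive constants, it satisfies
\[
\tau\log\mu_f=f-A\nu_f,\qquad\tau\log\nu_f=A^{\top}\mu_f .
\]
For positive probability vectors, put $\mathsf J(\mu,\mu')=(\mu-\mu')\cdot(\log\mu-\log\mu')$. Two applications of Cauchy--Schwarz give
\[
\mathsf J(\mu,\mu')\ge4\big|\sqrt\mu-\sqrt{\mu'}\big|_2^2\ge|\mu-\mu'|_1^2 .
\]
Subtract the optimality conditions for $f$ and $g$, pair them with $\mu_f-\mu_g$ and $\nu_f-\nu_g$ respectively, and add. The terms containing $A$ cancel, leaving
\[
\tau\,\mathsf J(\mu_f,\mu_g)+\tau\,\mathsf J(\nu_f,\nu_g)=(\mu_f-\mu_g)\cdot(f-g)\le\tau|\mu_f-\mu_g|_1^2+\frac{\|f-g\|_\infty^2}{4\tau}.
\]
Therefore $\Psi(f)=\sqrt{\nu_f}$ is $1/(4\tau)$-Lipschitz from $(\cB^1,\|\cdot\|_\infty)$ to $\ell^2(\mathcal D)$.

By Lemma~\ref{lem:entropy} at scale $\tau\delta$, the compact set $\Psi(\cB^1)$ is covered by $2^m$ balls of radius $\delta$, where
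\[
m\le CL_{\tau\delta}^2/(\tau\delta)^2\le C\big(d\log(d/\varepsilon)/\varepsilon\big)^4 .
\]
Lemma~\ref{lem:hilbert} gives $2$-Lipschitz maps $a_0,M_0$, with $n=26m$ parameters, whose error on $\Psi(\cB^1)$ is at most $4\delta$. Let $P$ be the metric projection onto the unit ball of $\ell^2(\mathcal D)$, and put $\Gamma(v)=\sum_g(Pv)_g^2\,g$. Since $\|g\|_\infty\le1$ on $\mathcal D$, the map $\Gamma$ is $2$-Lipschitz into $L^\infty$. Also $\Gamma(\Psi(f))=A\nu_f$.

The pair $a=a_0\circ\Psi$ and $M=\Gamma\circ M_0$ has error at most $3\delta+8\delta=\varepsilon$. The product of its Lipschitz constants is at most $2/\tau\le Cd\log(1/\varepsilon)/\varepsilon$. Rescaling the norm on the parameters balances the two constants.
\end{proof}

\subsubsection{Coarsely stable methods}

Let $\F$ be a finite field. Let $V=(V_1\subset\dots\subset V_h)$ be a uniformly random complete flag in $\F^{h+1}$, with $\dim V_l=l$. Let $P_l$ be the conditional expectation given all the subspaces except $V_l$. Non-adjacent subspaces are conditionally independent given the others, so $P_l$ and $P_{l'}$ commute when $|l-l'|\ge2$. Write $P_{\rm odd}$ and $P_{\rm even}$ for the products over odd and even $l$. The proof of the next lemma uses the local criterion for spectral gaps from~\cite{FNW}; cf.~\cite{Kassabov}.

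\begin{lem}[Mixing of flags in two steps]\label{lem:flags}
If $|\F|\ge16$ and $u$ is a real function of $V$ with mean zero, then
\[
\|P_{\rm odd}P_{\rm even}u\|_2\le4\sqrt{h/|\F|}\,\|u\|_2 .
\]
\end{lem}

\begin{proof}
Given the other subspaces, $(V_l,V_{l+1})$ is a uniform incident point--line pair in the projective plane over $\F$. Its incidence matrix $A$ satisfies $AA^\top=|\F|I+\mathbf 1\mathbf 1^\top$. Let $P_{l,l+1}$ be the conditional expectation given the other subspaces. Then
\[
\|P_lP_{l+1}-P_{l,l+1}\|=\frac{\sqrt{|\F|}}{|\F|+1}\le\lambda:=|\F|^{-1/2}.
\]
In particular, $\|P_lP_{l+1}-P_{l+1}P_l\|\le2\lambda$.

Put $N_l=I-P_l$. By Jordan's lemma, two orthogonal projections split the space into invariant blocks of dimension one or two. On the former, $N_l+N_{l+1}$ has eigenvalue $0$, $1$ or $2$. On the latter, it has eigenvalues $1\pm\cos\phi$ with $0\le\cos\phi\le\lambda$. Hence $(N_l+N_{l+1})^2\succeq(1-\lambda)(N_l+N_{l+1})$, that is,
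\[
N_lN_{l+1}+N_{l+1}N_l\succeq-\lambda(N_l+N_{l+1}).
\]
Products of commuting projections are positive semidefinite, so $H=\sum_lN_l$ satisfies $H^2\succeq(1-2\lambda)H\succeq H/2$. Any two flags are joined by changing one subspace at a time, so the kernel of $H$ consists of the constants. Thus $H\succeq I/2$ on functions of mean zero.

Let $v=P_{\rm odd}P_{\rm even}u$, which has mean zero. For odd $l$ we have $N_lv=0$. For even $l$ we have $N_lP_{\rm even}=0$, and $N_l$ commutes with all but at most two factors of $P_{\rm odd}$. Hence $\|N_lv\|_2\le4\lambda\|u\|_2$. It follows that $\frac12\|v\|_2^2\le\sum_l\|N_lv\|_2^2\le8h\lambda^2\|u\|_2^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:coarse}]
By Bertrand's postulate there is a prime $q$ with $(64hn)^{1/r}\le q\le2(64hn)^{1/r}$. Let $\F$ be the field with $q^r\ge64hn$ elements. Since $r(h+1)\le d$, we may regard $\F^{h+1}$ as an additive subgroup of $(\Z/q\Z)^d$. After a dilation, the hypotheses hold on $W_{\Lambda_q}$ with $\varepsilon$ replaced by $\varepsilon'=(dq)^s\varepsilon$.

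For a function $\varphi$ on $(\Z/q\Z)^d$, put $\mathcal I\varphi(x)=\sum_y\varphi(y)\psi_q(x-y/q)$. The map $\mathcal I$ is a linear isometry for the uniform norms. If $G$ is a subgroup, then $\mathcal I\mathbf 1_G$ has Fourier coefficients
\[
\widehat{\psi_q}(\xi)\sum_{y\in G}e^{-2\pi i\xi\cdot y/q}\ge0,
\]
and their sum is $\mathcal I\mathbf 1_G(0)=1$. Therefore, for every flag $V$,
\[
f_V=\frac1h\sum_{l=1}^h\mathcal I\mathbf 1_{V_l}\in W_{\Lambda_q}.
\]

Suppose that $V$ and $V'$ agree at all odd indices, or at all even indices. Then the numbers of their subspaces that contain any given point differ by at most one. Hence $\|f_V-f_{V'}\|_\infty\le1/h$. If instead $V$ and $V'$ are independent, then $V_1\not\subset V'_h$ with probability at least $1/2$, and on that event $\|f_V-f_{V'}\|_\infty=1$.

Put $u(V)=a(f_V)-\E\,a(f_V)$ and $\|u\|=(\E\|u(V)\|_Y^2)^{1/2}$. By John's theorem, the norm of $Y$ is within a factor $\sqrt n$ of a Euclidean norm. Applying Lemma~\ref{lem:flags} to each coordinate gives
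\[
\|P_{\rm odd}P_{\rm even}u\|\le4\sqrt{hn/|\F|}\,\|u\|\le\tfrac12\|u\|.
\]
The operators $P_{\rm odd}$ and $P_{\rm even}$ are contractions for $\|\cdot\|$, and each averages over flags $V'$ with $\|f_V-f_{V'}\|_\infty\le1/h$. Thus
\[
\|u\|\le2\|u-P_{\rm odd}P_{\rm even}u\|\le2\|u-P_{\rm odd}u\|+2\|u-P_{\rm even}u\|\le4\gamma(1/h+\varepsilon').
\]
For independent $V$ and $V'$, the hypotheses on $M$ now give
\[
\tfrac12\le\E\|f_V-f_{V'}\|_\infty\le3\varepsilon'+2\gamma\|u\|\le\frac{8\gamma^2}h+11\gamma^2\varepsilon'\le\tfrac14+11\gamma^2\varepsilon'.
\]
Hence $\varepsilon'\ge1/(44\gamma^2)$, and the upper bound on $q$ completes the proof.
\end{proof}

\subsection{Proofs of Applications}

\begin{proof}[Proof of Corollary~\ref{cor:relu}]
We use the standard inclusion of a multiple of $\cB^2$ in $\mathcal N$; cf.~\cite{KB}. Write $\cos(2\pi\xi\cdot x+\phi)=g(w\cdot x)$ with $|w|_1=1$ and $g(u)=\cos(2\pi|\xi|_1u+\phi)$. For $u\in[-1,1]$,
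\[
g(u)=g(-1)+g'(-1)(u+1)_++\int_{-1}^1g''(b)\,(u-b)_+\,db .
\]
The constant $1$ is an allowed neuron, and the coefficients have total mass at most $8\pi^2(1+|\xi|_1)^2$. So $(8\pi^2)^{-1}\cB^2\subset\mathcal N$, and Theorem~\ref{thm:main}(i) gives the lower bound. Functions in $\mathcal N$ are $1$-Lipschitz for the $\ell^\infty$ norm. Averaging over a grid with $\lfloor n^{1/d}\rfloor$ cells per axis gives the upper bound.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:weights}]
The radial retraction onto $\Theta$ is $2$-Lipschitz. Composing $\mathcal R$ with it gives a decoder on all of $\R^n$. Apply Theorem~\ref{thm:main}(i) with $s=1$ and an exponent $\alpha'\in(1/d,\alpha)$, and let $\kappa$ be the resulting constant. If $2\operatorname{Lip}(a)\operatorname{Lip}(\mathcal R)\le n^{2\kappa}$, then rescaling the norm gives $\delta^*_{n,n^\kappa}(\cB^1)_p\le n^{-\alpha}<n^{-\alpha'}$, which is false for large $n$. Hence $\operatorname{Lip}(a)\operatorname{Lip}(\mathcal R)>n^{2\kappa}/2\ge n^\kappa$ for large $n$.
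\end{proof}

\end{document}
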